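\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A square-root threshold for synchronization to a pacemaker from random phases in degree-normalized Kuramoto networks of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how strong a pacemaker must be to synchronize $N$ Kuramoto oscillators whose initial phases are independent and uniform on the whole circle. The pacemaker acts on every oscillator with strength $g$. Each oscillator receives total local coupling $K$, at most $K/n$ of it from any one neighbor, where $\ln N\ll n\ll N$. The topology is otherwise arbitrary and may be directed. For identical natural frequencies, we prove that $g\ge(1+\eps)K\sqrt{\ln(N/n)/n}$ ensures exponential synchronization of all oscillators with probability tending to one. The threshold is sharp over this class: if $g\le(1-\eps)K\sqrt{\ln(N/n)/n}$, an explicit symmetric weighted network fails to synchronize with probability tending to one. Above the threshold, the time for the order parameter to reach a given level obeys an explicit asymptotic formula that does not involve the topology. The same pacemaker strength ensures phase locking, with probability tending to one, when the natural frequencies differ from that of the pacemaker by at most $(1-\eps)g$.
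\end{abstract}

\section{Introduction}

Kuramoto's model of sinusoidally coupled phase oscillators \cite{kuramoto} is the standard setting in which to ask whether a network synchronizes. Identical oscillators on a connected undirected graph do so when their initial phases lie in an open half-circle \cite{lin}. For phases spread over the whole circle, the answer depends on the topology. Synchronization from almost all initial phases holds on sufficiently dense graphs \cite{ling,lepsveridze}, and the critical density was recently identified \cite{critical}. The authors in \cite{abdalla} proved it for good expanders, and the work in \cite{mcrae} gave a sharp spectral condition. In contrast, the authors in \cite{wiley} showed that rings have stable twisted states even when the degree is large, and found numerically that random initial phases are often attracted to them.

A pacemaker is a natural means of avoiding such states. The authors in \cite{sakaguchi,childs} analyzed forced all-to-all networks, and the authors in \cite{kori} studied the entrainment of random networks. For arbitrary symmetric topologies, Wang and Doyle \cite{wang} proved that a pacemaker acting on all nodes can synchronize phases that do not lie in a half-circle. If each node receives total coupling $K$, their condition requires a pacemaker strength $g>K/\sin\vartheta$, where $\vartheta\ge\pi/2$ is the largest initial deviation from the pacemaker. For the uniformly random phases used in their simulations, $\pi-\vartheta$ is of order $1/N$, so the required strength is of order $KN$. Moreover, no topology-independent guarantee for almost all initial phases can go below order $K$, because twisted states survive a weaker pacemaker (Remark \ref{rem:twisted}). This leaves open how much strength is needed for typical initial phases.

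The time to synchronization raises a related question. It was observed in \cite{wang} that, outside the half-circle, local coupling may either shorten or lengthen this time. Mean-field limits on graphs \cite{chiba,medvedev} do not decide between the two, since they hold on bounded or short logarithmic time intervals. Longer times were reached in \cite{coppini} for noisy oscillators on graphs that approximate the complete graph. Such results also describe the distribution of phases, whereas synchronization concerns every node.

We answer both questions for networks in which the pacemaker acts equally on all nodes, and each node receives total coupling $K$ through links of strength at most $K/n$, with $\ln N\ll n\ll N$. For identical frequencies and uniformly random initial phases, the least strength that works on all such networks with probability tending to one is
\[
(1+o(1))\,K\sqrt{\ln(N/n)/n},
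\]
a vanishing fraction of the local coupling. No symmetry, connectivity or expansion is required. Above this threshold we find the asymptotic time for the order parameter to reach a given level. It is $(2/K)\ln(K/g)$ to leading order when $g\ll K$. We also prove phase locking when the frequency detunings are at most $(1-\eps)g$. To our knowledge, no earlier result gives synchronization from random phases on all such topologies with $g/K\to0$. The phenomenon resembles the fixation of zero-temperature Ising dynamics in high dimension under a small initial bias \cite{morris}.

\section{Problem formulation and model transformation}

Let the pacemaker have phase $\varphi_0$ and frequency $w_0$, and let node $i$ have phase $\varphi_i$ and natural frequency $w_i$. As in \cite{wang}, we work with the relative phases $\xi_i=\varphi_i-\varphi_0$, taken modulo $2\pi$:
\begin{equation}\label{eq:model}
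\dot\xi_i=\omega_i+K\sum_{j=1}^Np_{ij}\sin(\xi_j-\xi_i)-g\sin\xi_i,\qquad 1\le i\le N.
\end{equation}
Here $\omega_i=w_i-w_0$ and $K>0$. We put $\omega=\max_i|\omega_i|$. The network \emph{synchronizes} if all $\xi_i\to0$, and \emph{phase locks} if $\xi$ converges to an equilibrium.

\begin{assumption}\label{as:net}
The matrix $P=(p_{ij})$ has row sums $1$, and $0\le p_{ij}\le1/n$ for an integer $n$.
\end{assumption}

This covers every graph or digraph of minimum in-degree at least $n$ in which each node averages over its neighbors. In particular it covers all $n$-regular graphs with equal link strengths. Diagonal entries are allowed and do not affect (\ref{eq:model}).

\begin{assumption}\label{as:rand}
The $\xi_i(0)$ are independent and uniform on the circle. As $N\to\infty$, we have $n/\ln N\to\infty$ and $n/N\to0$. The parameters $P,K,g,\omega_i$ are deterministic and may depend on $N$.
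\end{assumption}

We write ``w.h.p.'' for ``with probability tending to one''. Define
\[
\gamma=\sqrt{\ln(N/n)/n},\qquad \rho=\sqrt{(\ln N)/n},\qquad \ell=\ln(1/\rho).
\]
Then $\gamma\le\rho\to0$. We also have $\rho=O(\sqrt\ell\,\gamma)$. Indeed, $\rho\le\sqrt2\gamma$ if $n\le\sqrt N$, and otherwise $\rho\le\sqrt{\ln N}\,\gamma$ and $\ell\ge\frac15\ln N$ for large $N$.

The norm $\|\cdot\|$ is the maximum norm. Moduli and squares of vectors are taken entrywise, and a scalar added to a vector is added to each entry. For complex numbers, $\langle u,v\rangle=\re(\bar uv)$. Derivatives of moduli, maxima and minima are understood almost everywhere. The \emph{weight} of a set $V$ of nodes is
\[
\wt(V)=\max_i\sum_{j\in V}p_{ij}.
\]

Put $z_i=e^{\ii\xi_i}$ and $\zeta=z(0)$. Then (\ref{eq:model}) becomes
\begin{equation}\label{eq:ric}
\dot z_i=\ii\omega_iz_i+\tfrac12\big(h_i-\bar h_iz_i^2\big)
=\ii\omega_iz_i+\tfrac12(1+|z_i|^2)h_i-\langle h_i,z_i\rangle z_i,
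\end{equation}
with the \emph{field} $h=g+KPz$. We will also use (\ref{eq:ric}) with other fields and with $|z_i|\le1$. For a prescribed field, its flow consists of M\"obius automorphisms of the closed unit disk \cite{watanabe,marvel}. By the mean value property, the solution starting at $0$ is therefore the average of the solutions starting on the unit circle. This is the Ott--Antonsen reduction \cite{ott}.

For a solution on the circle, define
\[
x_i=\re z_i,\qquad X_i(t)=\exp\Big(-\int_0^t\langle h_i,z_i\rangle\,du\Big).
\]
The \emph{expansion factor} $X_i(t)$ is the derivative of $\xi_i(t)$ with respect to $\xi_i(0)$ when the field is held fixed. Let $z_i'$ be a second solution on the circle, with field $h_i'$, and let $Y_i=\sqrt{X_iX_i'}$. Then
\begin{align}
\frac{d}{dt}\frac{x_i}{X_i}&=\frac{\re h_i-\omega_i\im z_i}{X_i}\ge\frac{\re h_i-\omega}{X_i},\label{eq:x}\\
\left|\frac{d}{dt}\frac{|z_i-z_i'|}{Y_i}\right|&\le\frac{|h_i-h_i'|}{Y_i}.\label{eq:dist}
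\end{align}
Both follow from $\dot z_i=\ii\omega_iz_i+h_i+\lambda z_i$, where $\lambda=\dot X_i/X_i$. For (\ref{eq:dist}), write
\[
\lambda z_i-\lambda'z_i'=\tfrac12(\lambda+\lambda')(z_i-z_i')+\tfrac12(\lambda-\lambda')(z_i+z_i')
\]
and note that $z_i+z_i'$ is orthogonal to $z_i-z_i'$.

\section{Trapping the relative phases in a half-circle}

Our conditions for synchronization and phase locking both rest on the following result.

\begin{theorem}\label{th:trap}
Let Assumptions \ref{as:net} and \ref{as:rand} hold, fix $\eps\in(0,1)$, and suppose that
\begin{equation}\label{eq:cond}
g\ge(1+\eps)K\gamma,\qquad \omega\le(1-\eps)g.
\end{equation}
There is $\chi_0>0$, depending only on $\eps$, such that w.h.p. $\cos\xi_i(t)\ge\chi_0$ for all $i$ and all sufficiently large $t$.
\end{theorem}

The proof has three stages. First, the network follows a reduced system until every field has positive real part. Second, the nodes that linger on the far side of the circle become so rare that their weight is much smaller than $g/K$. Third, these last nodes leave the far side with probability one.

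Throughout this section we assume the hypotheses of Theorem \ref{th:trap}, take $N$ large, and choose the unit of time so that $\max\{K,g\}=1$. Then $\|h\|\le2$ and
\begin{equation}\label{eq:g}
1\ge g\ge\gamma\ge c\rho/\sqrt\ell.
\end{equation}
Positive constants $c,C$ depend only on $\eps$ and may change from line to line. All $o(\cdot)$ terms are deterministic.

\subsection{Deterministic estimates}

The first lemma says that a group of nodes stays in the right half-plane unless it is perturbed by more than a fixed fraction of $g$.

\begin{lemma}\label{lem:cap}
Let $z_i$, $i\in S$, solve (\ref{eq:ric}) in the closed disk with fields $g+K\sum_{j\in S}p_{ij}z_j+e_i$, where $|e_i|\le\eta$. Suppose $\min_S\re z_i(t_0)\ge\chi$, with $0<\chi\le\sqrt{\eps/2}$. Then
\[
\min_S\re z_i(t)\ge\chi-(\eta-\eps g/4)_+(t-t_0)
\]
for $t\ge t_0$, as long as the right side is positive.
\end{lemma}
\begin{IEEEproof}
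Let $z_i=x+\ii y$ attain the minimum, with $0\le x\le\chi$. By (\ref{eq:ric}), node $j\in S$ contributes to $\dot x$ the amount $Kp_{ij}$ times
\[
\tfrac12(1+|z_i|^2)\re z_j-\langle z_j,z_i\rangle x\ge\tfrac12x(1-|z_i|)^2\ge0.
\]
The term $e_i$ contributes at least $-\eta$. The pacemaker and the detuning contribute
\[
\frac g2(1-x^2+y^2)-\omega_iy\ge\frac g2(1-x^2)-\frac{\omega^2}{2g}\ge\frac{\eps g}4.
\]
Hence the minimum has derivative at least $\eps g/4-\eta$ whenever it lies in $[0,\chi]$.
\end{IEEEproof}

Next, a node that resists a field with positive real part must have a large expansion factor.

\begin{lemma}\label{lem:one}
Suppose $|z_i|=1$, $|h_i|\le2$ and $\re h_i-\omega\ge\alpha>0$ on $[t_0,t]$.
\begin{enumerate}
\item We have $\dot x_i\ge\alpha/2$ whenever $|x_i|\le\alpha/4$. If $x_i(t)<\alpha/4$, then $X_i(t)\ge\frac{\alpha}{4e^4}e^{\alpha(t-t_0)}X_i(t_0)$.
\item We have
\[
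\int_{t_0}^t\frac{e^{\alpha(u-t_0)/2}}{X_i(u)}\,du\le\frac2\alpha\left(\frac1{X_i(t_0)}+\frac{e^{\alpha(t-t_0)/2}}{X_i(t)}\right).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) By (\ref{eq:x}), $\dot x_i\ge\alpha-2|x_i|$, which gives the first claim. Note that $\alpha\le2$ and that $X_i$ changes by a factor of at most $e^2$ in unit time. This settles the case $t-t_0\le1$. Otherwise the first claim forces $x_i\le-\alpha/4$ on $[t_0,t-1]$. On this interval (\ref{eq:x}) gives $\frac d{du}(|x_i|/X_i)\le-\alpha|x_i|/X_i$, so $X_i(t-1)\ge\frac\alpha4e^{\alpha(t-1-t_0)}X_i(t_0)$.

2) By (\ref{eq:x}), the derivative of $e^{\alpha(u-t_0)/2}x_i/X_i$ is at least $\frac\alpha2e^{\alpha(u-t_0)/2}/X_i$. Integrate this inequality.
\end{IEEEproof}

Finally, nodes in the right half-circle do not amplify perturbations, if these are measured in a suitable metric.

\begin{lemma}\label{lem:bulk}
Let $z,z'$ be two solutions of the network and let $V$ be a proper subset of the nodes. Suppose that $x_i,x_i'\ge\chi>0$ for all $i\notin V$ on some time interval. Put
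\[
F=\max_i\sum_{j\in V}p_{ij}|z_j-z_j'|,\qquad B=\max_{i\notin V}\frac{|z_i-z_i'|}{\sqrt{x_ix_i'}}.
\]
On that interval, $\|h-h'\|\le B+F$ and
\[
\dot B\le\big(\wt(V)/\chi-(g-\omega)\big)B+F/\chi.
\]
\end{lemma}
\begin{IEEEproof}
Let $u_j=\sqrt{x_jx_j'}\in[\chi,1]$ for $j\notin V$. For every $i$,
\[
|h_i-h_i'|\le F+BK\sum_{j\notin V}p_{ij}u_j,
\]
which gives the first claim. For $i\notin V$, (\ref{eq:x}) and the inequality $\frac12(x_j/x_i+x_j'/x_i')\ge u_j/u_i$ give
\[
\frac d{dt}\ln\frac{u_i}{Y_i}\ge g-\omega-\frac{\wt(V)}\chi+K\sum_{j\notin V}p_{ij}\frac{u_j}{u_i}.
\]
At an index attaining $B$, (\ref{eq:dist}) gives $\dot B\le|h_i-h_i'|/u_i-B\frac d{dt}\ln(u_i/Y_i)$. On substituting the two displays, the sums cancel.
\end{IEEEproof}

\subsection{The escape from incoherence}

Define
\[
t_*=2\ln(1/g),\quad t_2=t_*+\sqrt\ell,\quad m=ge^{t/2},\quad q=m+\rho e^{t/4},\quad \bar q=\min\{q,1\}.
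\]
We write $\Gamma$ for any function of the form $Ce^{C(t-t_*)_+}$. Since $\int_0^tq\le4q(t)$ and $q(t_*)=1+o(1)$, we have $\exp(C\int_0^t\bar q)\le\Gamma$. By (\ref{eq:g}), on $[0,t_2]$,
\begin{equation}\label{eq:scales}
t\le C\ell,\qquad \Gamma\le\rho^{-o(1)},\qquad e^{t/2}\le\rho^{-1-o(1)},\qquad m\le\rho^{-o(1)}\bar q.
\end{equation}

For a constant vector $b\in\mathbb C^N$, the \emph{reduced system} consists of the solutions $W$ and $Z$ of (\ref{eq:ric}) with the common field
\[
H=b+KPW,\qquad W(0)=0,\qquad Z(0)=\zeta.
\]
Thus $W$ and $H$ depend only on $b$. We call $b$ \emph{admissible} if $\|b-g\|\le3\rho$ and $\|P|b|\|\le2g$.

\begin{lemma}\label{lem:red}
Let $b$ and $b'$ be admissible.
\begin{enumerate}
\item $\|H\|\le3\bar q$ and $\|W\|+\|Z-\zeta\|\le C\bar q$.
\item $\|W-W'\|+\|Z-Z'\|\le\Gamma e^{t/2}\|b-b'\|$.
\item There are a constant $a\in(0,\eps)$ and a time $t_1\ge0$ with $|t_1-t_*|\le C$, neither depending on $b$, with the following property. If $\re(Pb)_i\ge\eps g/4$ for all $i$, then $\re H_i-\omega\ge2a$ on $[t_1,t_2]$ for all $i$.
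\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) From $\frac d{dt}|W_i|^2=(1-|W_i|^2)\langle H_i,W_i\rangle$ we get $\frac d{dt}|W|\le\frac12(|b|+P|W|)$. Multiplying by $P$ gives $\|P|W|\|\le2(m-g)$. Hence $\|H\|\le2m+3\rho\le3q$, and also $\|H\|\le3$. The other bounds follow by integrating (\ref{eq:ric}).

2) Subtracting the equations and using 1) gives
\begin{equation}\label{eq:lip}
\frac d{dt}|W-W'|\le(\tfrac12+C\bar q)\big(|b-b'|+P|W-W'|\big)+C\bar q\,|W-W'|.
\end{equation}
Gronwall's inequality bounds $\|W-W'\|$, and hence $\|H-H'\|$, by $\Gamma e^{t/2}\|b-b'\|$. The bound for $Z-Z'$ then follows from (\ref{eq:dist}).

3) By 1), $\frac d{dt}\re W\ge\frac12\re(b+KPW)-C(gq+q^3)$. Suppose first that $g<1$, so that $K=1$. The power series of the exponential shows that $\re(e^{uP/2}b)\ge\frac14\eps ge^{u/2}-3\rho$. Since $e^{uP/2}$ is nonnegative with row sums $e^{u/2}$, variation of constants gives
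\[
\re W_i\ge\tfrac14\eps(m-g)-\tfrac32\rho t-C(q^3+gtm+\rho m).
\]
Fix $m_0\in(0,1)$ with $Cm_0^2\le\eps/16$. At $t_1=2\ln(m_0/g)$ we have $m=m_0$ and $q=m_0+o(1)$. So there is a constant $g_0\in(0,m_0)$ such that $\re W_i(t_1)\ge\eps m_0/16$ whenever $g\le g_0$.

If $g>g_0$, then $t_*\le C$ and $\frac d{dt}\re W_i\ge\frac12(g_0-3\rho)-Ct$ for $t\le1$. In this case we take for $t_1$ a small positive constant.

In both cases $\re W_i(t_1)\ge\chi$ for a constant $\chi\in(0,\sqrt{\eps/2}]$. Lemma \ref{lem:cap} with $\eta=3\rho$ gives $\re W_i\ge\chi/2$ on $[t_1,t_2]$. Hence $\re H_i-\omega\ge\eps g+K\chi/2-3\rho$ there. This is bounded below by a positive constant because $\max\{K,g\}=1$.
\end{IEEEproof}

From now on $b=g+KP\zeta$ is the initial field of the network. Then
\begin{equation}\label{eq:resid}
h-H=KP(z-Z)+KPf,\qquad f=Z-W-\zeta.
\end{equation}
If $b$ did not depend on $\zeta$, the $f_j$ would be independent with mean zero. We remove the dependence by leaving out one block of variables at a time, a device related to those used for stable learning algorithms \cite{feldman,bousquet}.

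\begin{lemma}\label{lem:rand}
W.h.p. the following hold.
\begin{enumerate}
\item $\|P\zeta\|\le2\rho$ and $\|P\zeta^2\|\le2\rho$.
\item $\|P|b-g|\|\le(1-\eps/4)g$. In particular, $b$ is admissible and $\re(Pb)_i\ge\eps g/4$ for all $i$.
\item $\|Pf\|+|\frac1N\sum_jf_j|\le\rho^{1/2-o(1)}m$ on $[0,t_2]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $S=\sum_jc_j\zeta_j$ with real $c_j$ and $\sum_jc_j^2\le\sigma^2$. The multinomial theorem gives $\mathbb E|S|^{2k}\le k!\,\sigma^{2k}$, so
\begin{equation}\label{eq:mgf}
\mathbb E\exp(\lambda|S|^2/\sigma^2)\le(1-\lambda)^{-1},\qquad0<\lambda<1.
\end{equation}
For a row of $P$ we may take $\sigma^2=1/n$. The $\zeta_j^2$ are also independent and uniform. So 1) follows from $\lambda=1/2$ and a union bound.

For 2), take $\lambda=(1+\eps/2)^{-1}$. By Jensen's inequality and $p_{ij}\le1/n$,
\[
\exp\big(\lambda n\|P|P\zeta|\|^2\big)\le\frac1n\sum_j\exp\big(\lambda n|(P\zeta)_j|^2\big).
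\]
The right side has mean at most $CN/n$. Hence $\|P|P\zeta|\|\le(1+\eps/2)\gamma$, except with probability $C(N/n)^{-\eps/2}$. Now use (\ref{eq:cond}) and $(1+\eps/2)/(1+\eps)\le1-\eps/4$.

For 3), add to $P$ the row $p_{0j}=1/N$. There is a deterministic partition of the nodes into $\lceil1/\rho\rceil$ blocks $I$ with $\sum_{j\in I}p_{ij}\le2\rho$ for all $i$ and $I$. Indeed, under a uniformly random assignment, Chernoff's bound shows that each of these inequalities fails with probability at most $e^{-n\rho/3}=N^{-1/(3\rho)}$. For this partition, $\sum_{j\in I}p_{ij}^2\le2\rho/n$.

Let $b^I_i=g+K\sum_{j\notin I}p_{ij}\zeta_j$, and let $f^I$ be defined from $b^I$ as $f$ is from $b$. By (\ref{eq:mgf}), w.h.p. $\|b-b^I\|\le C\rho^{3/2}=o(g)$ for all $I$. Together with 1) and 2), this makes every $b^I$ admissible. Lemma \ref{lem:red} then gives $\|f-f^I\|\le\Gamma\rho^{3/2}e^{t/2}$.

Condition on values of $(\zeta_j)_{j\notin I}$ for which $b^I$ is admissible. The variables $f_j^I(t)$, $j\in I$, are then independent and bounded by $Cq$. They have mean zero by the mean value property. Hoeffding's inequality gives
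\[
\Big|\sum_{j\in I}p_{ij}f^I_j(t)\Big|\le C\rho^{3/2}q
\]
except with probability $N^{-5}$. So w.h.p. this holds for all $i$, all $I$, and all multiples $t$ of $1/N$ in $[0,t_2]$. Summing over the blocks and using $|\dot f_j|\le C$, we obtain
\[
\Big|\sum_jp_{ij}f_j\Big|\le C\rho^{1/2}q+\Gamma\rho^{3/2}e^{t/2}+C/N
\]
on $[0,t_2]$. By (\ref{eq:g}) and (\ref{eq:scales}), this is at most $\rho^{1/2-o(1)}m$.
\end{IEEEproof}

Let $\mathcal G$ be the set of $\zeta$ for which the conclusions of Lemma \ref{lem:rand} hold. As in Grenier's treatment of instabilities \cite{grenier}, we must compare the accuracy of the approximate solution with the growth of errors. The signal $m$ grows at rate $1/2$. The direct Lipschitz bound lets errors grow at rate $1$, which is too fast. The next lemma lowers this rate to $1/\sqrt2$, using the fact that each oscillator can only move tangentially to the circle.

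\begin{lemma}\label{lem:stab}
Let $z_j,z_j'$, $1\le j\le N$, solve (\ref{eq:ric}) on the circle with arbitrary fields $h,h'$. Let $z(0)=\zeta$ satisfy $\|P\zeta^2\|\le2\rho$. Suppose that $z'(0)$ differs from $\zeta$ only on a set $J$ with $|J|\le\lceil\ln N\rceil$, and put $D=\|z'(0)-\zeta\|$. If
\[
\|h\|,\|h'\|\le4\bar q,\qquad\|h-h'-KP(z-z')\|\le\mu e^{t/2}
\]
on $[0,T]$, then on $[0,T]$
\[
\|h-h'\|+\max_{j\notin J}|z_j-z_j'|\le\Gamma(\mu+\rho^2D)e^{t/\sqrt2}.
\]
For $j\in J$, the same bound on $|z_j-z_j'|$ holds with $\Gamma D$ added.
\end{lemma}
\begin{IEEEproof}
Let $\dot E=4\bar qE+\|h-h'\|$ with $E(0)=0$. By (\ref{eq:dist}), $|z_j-z_j'|$ is at most $E$ off $J$ and at most $E+\Gamma D$ on $J$. For $j\notin J$, both phases start from the same value and move by $O(q)$. Hence
\[
z_j-z_j'=2\ii\sin\frac{\xi_j-\xi_j'}2\,e^{\ii(\xi_j+\xi_j')/2}=\ii y_j\big(\zeta_j+O(\bar q)\big)
\]
with real $y_j$ and $|y_j|\le E$. For any complex number $u$ of modulus one, the Cauchy--Schwarz inequality gives
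\[
\sum_jp_{ij}|\langle u,\zeta_j\rangle|\le\big(\tfrac12+\tfrac12|(P\zeta^2)_i|\big)^{1/2}\le\tfrac1{\sqrt2}+\rho.
\]
Since $\wt(J)\le2\rho^2$ and $\rho\le\bar q$, it follows that
\[
\|h-h'\|\le\big(\tfrac1{\sqrt2}+C\bar q\big)E+\Gamma\rho^2D+\mu e^{t/2}.
\]
Insert this in the equation for $E$ and apply Gronwall's inequality.
\end{IEEEproof}

We use this lemma twice. First let $\zeta\in\mathcal G$ and compare the network with $Z$. By (\ref{eq:resid}) we may take $J=\emptyset$ and $\mu=\rho^{1/2-o(1)}g$. As long as $t\le t_2$ and $\|h\|\le4\bar q$, (\ref{eq:scales}) gives
\begin{equation}\label{eq:track}
\|h-H\|+\|z-Z\|\le\rho^{3/2-\sqrt2-o(1)}m\le\rho^{1/20}\bar q,
\end{equation}
because $3/2-\sqrt2>1/20$. Since $h(0)=H(0)$ and $\|H\|\le3\bar q$, continuity shows that $\|h\|\le4\bar q$ and (\ref{eq:track}) hold on all of $[0,t_2]$. Thus, on $\mathcal G$ and for all $i$,
\begin{equation}\label{eq:early}
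c\le X_i\le C\ \text{ on }[0,t_1],\qquad \re h_i-\omega\ge a\ \text{ on }[t_1,t_2].
\end{equation}

Second, let $\zeta,\zeta'\in\mathcal G$ differ only on a set $J$ with $|J|\le\lceil\ln N\rceil$, and let $D=\|\zeta-\zeta'\|$. Compare the two network solutions, taking $\mu=0$. Since $2-\sqrt2>1/2$,
\begin{equation}\label{eq:two}
\|h-h'\|+\max_{j\notin J}|z_j-z_j'|\le\rho^{1/2}D\ \text{ on }[0,t_2],\qquad\|z(t_1)-z'(t_1)\|\le CD.
\end{equation}

\subsection{A bound on the weight of the lingering nodes}

To use Lemma \ref{lem:cap} for all time, we need the nodes outside the right half-circle to have weight below $\eps g/4$. This is far beyond the accuracy of (\ref{eq:track}). We count these nodes through their expansion factors.

Let $\beta=a/20$, $s(t)=e^{\beta(t-t_1)}$ and $\tau_k=t_2+k$ for $k\ge0$. Let $t_3$ be the last $\tau_k$ with $s(\tau_k)\le\rho^{-2}$. Then $t_3\le C\ell$ and $s(t_3)\ge c\rho^{-2}$. Note that $s(t_2)=e^{\beta\sqrt\ell+O(1)}$ grows faster than every power of $\ell$.

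\begin{lemma}\label{lem:tail}
W.h.p. $\zeta\in\mathcal G$, $\re h_i-\omega\ge2\beta$ on $[t_1,t_3]$ for all $i$, and for every $\tau_k\le t_3$,
\begin{equation}\label{eq:tail}
\wt\{j:X_j(\tau_k)\ge y\}\le8e^3/y\qquad\text{whenever }s(\tau_k)\le y\le\rho^{-2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\mathcal G_k$ be the set of $\zeta\in\mathcal G$ for which (\ref{eq:tail}) holds at $\tau_0,\dots,\tau_{k-1}$, so that $\mathcal G_0=\mathcal G$. We fix $k$ with $\tau_k\le t_3$ and bound the probability of $\mathcal G_k\setminus\mathcal G_{k+1}$. All estimates are uniform in $k$.

\emph{Step 1: the fields keep a positive real part.} Let $\zeta\in\mathcal G_k$ with $k\ge1$, and put $U=\{j:x_j(t_2)<a/4\}$. By (\ref{eq:early}) and Lemma \ref{lem:one}, every $j\in U$ has $X_j(t_2)\ge ce^{a(t_2-t_1)}\ge s(t_2)$. So (\ref{eq:tail}) at $\tau_0$ gives $\wt(U)=o(1/\ell)$. By Lemma \ref{lem:cap} with $\eta=\wt(U)$, we have $x_j\ge a/8$ on $[t_2,t_3]$ for $j\notin U$. On that interval, $\re h_i-\omega\ge\eps g+Ka/8-o(1)\ge a/10$. With (\ref{eq:early}), which also covers $k=0$, we conclude that on $\mathcal G_k$
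\begin{equation}\label{eq:pos}
\re h_i-\omega\ge2\beta\quad\text{on }[t_1,\tau_k]\text{ for all }i.
\end{equation}

\emph{Step 2: a few nodes have little influence on the fields.} Let $\zeta,\zeta'\in\mathcal G_k$ differ only on $J$, where $|J|\le d:=\lceil\ln N\rceil$. Suppose $D=\|\zeta-\zeta'\|\ge\rho^2$. We claim that
\[
\mu:=\max_{t_1\le t\le\tau_k}\|h(t)-h'(t)\|/s(t)=o(D).
\]
By (\ref{eq:pos}), (\ref{eq:early}), Lemma \ref{lem:one} and the Cauchy--Schwarz inequality, for all $j$ and $t\in[t_1,\tau_k]$,
\begin{equation}\label{eq:int}
\int_{t_1}^t\frac{s}{Y_j}\,du\le C\left(1+\frac{s(t)}{X_j(t)}\right)^{1/2}\left(1+\frac{s(t)}{X_j'(t)}\right)^{1/2}.
\end{equation}
For $k=0$ the claim follows from (\ref{eq:two}), so let $k\ge1$. Integrating (\ref{eq:dist}) from $t_1$ and using (\ref{eq:two}) and (\ref{eq:int}) gives $|z_j-z_j'|\le C(D+\mu)(X_j+X_j'+s)$. We also have $|z_j-z_j'|\le2\le2D\rho^{-2}$. With $\hat X_j=\min\{X_j,\rho^{-2}\}$, it follows that
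\[
|z_j-z_j'|\le C(D+\mu)(\hat X_j+\hat X_j'+s).
\]
Let $V=U\cup U'\cup J$, where $U'$ is the set of Step 1 for $\zeta'$. Then $\wt(V)=o(1)$. Every $t\in[t_2,\tau_k]$ lies in $[\tau_{k'},\tau_{k'}+1]$ for some $k'<k$. Integrating (\ref{eq:tail}) at $\tau_{k'}$ over $y$ gives
\[
\sum_{j\in V}p_{ij}\hat X_j(t)\le e^2\big(\wt(V)s(t)+16e^3\ell\big)=o(s(t)),
\]
and the same holds for $\hat X'$. In the notation of Lemma \ref{lem:bulk}, therefore, $F\le o(1)(D+\mu)s$ on $[t_2,\tau_k]$. That lemma, with $\chi=a/8$, gives $\dot B\le\frac12\beta B+CF$. Since $B(t_2)\le C\rho^{1/2}D$ by (\ref{eq:two}), we get $B\le o(1)(D+\mu)s$. Combining $\|h-h'\|\le B+F$ with (\ref{eq:two}) yields $\mu\le o(1)(D+\mu)$, which proves the claim.

\emph{Step 3: large expansion confines the initial phases.} Let $s(\tau_k)\le y\le\rho^{-2}$. Let $\zeta,\zeta'\in\mathcal G_k$ differ only on $J$, $|J|\le d$, and suppose that $X_j(\tau_k),X_j'(\tau_k)\ge y$ for all $j\in J$. We claim that $D\le3/y$. This is clear if $D<\rho^2$. Otherwise choose $j\in J$ with $|\zeta_j-\zeta_j'|=D$. By (\ref{eq:dist}), (\ref{eq:early}), (\ref{eq:two}), (\ref{eq:int}) and Step 2,
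\[
D\le\frac2{Y_j(\tau_k)}+\int_0^{\tau_k}\frac{\|h-h'\|}{Y_j}\,du\le\frac2y+C\ell\rho^{1/2}D+C\mu=\frac2y+o(D),
\]
and the claim follows. Thus, once the phases off $J$ are fixed, the possible values of $(\zeta_j)_{j\in J}$ lie in a product of arcs, each of probability at most $2/y$. Hence
\[
\Pr\big(\zeta\in\mathcal G_k,\ X_j(\tau_k)\ge y\text{ for all }j\in J\big)\le(2/y)^{|J|}.
\]

\emph{Step 4: moments.} Let $S_i$ be the sum of $p_{ij}$ over all $j$ with $X_j(\tau_k)\ge y$. Expand $S_i^d$ and sum over the $d$ indices in turn. An index either repeats an earlier one, and such choices have total weight at most $d/n\le2\rho^2\le2/y$, or it is new and brings a factor $2/y$ by Step 3. Therefore $\mathbb E[S_i^d\mathbf 1_{\mathcal G_k}]\le(4/y)^d$, and
\[
\Pr(\zeta\in\mathcal G_k,\ S_i>4e^3/y)\le e^{-3d}\le N^{-3}.
\]
Apply this to all $i$ and to the $O(\ell)$ values $y=2^ps(\tau_k)\le\rho^{-2}$, $p=0,1,\dots$. The bound $4e^3/y$ for these values implies (\ref{eq:tail}). So $\Pr(\mathcal G_k\setminus\mathcal G_{k+1})\le C\ell N^{-2}$. Summing over the $O(\ell)$ values of $k$ completes the proof.
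\end{IEEEproof}

\subsection{Release of the last nodes}

\begin{IEEEproof}[Proof of Theorem \ref{th:trap}]
Work on the event of Lemma \ref{lem:tail}, and let $U_3=\{j:x_j(t_3)<\beta/2\}$. By Lemma \ref{lem:one}, every $j\in U_3$ has $X_j(t_3)\ge cs(t_3)^2\ge s(t_3)$. Hence $\wt(U_3)\le C\rho^2$, which is less than $\eps g/4$ by (\ref{eq:g}). Lemma \ref{lem:cap} now shows that $x_j\ge\beta/2$ for all $j\notin U_3$ and all $t\ge t_3$. So $\re h_i-\omega\ge\alpha:=\beta/4$ for all $i$ and all $t\ge t_3$.

By Lemma \ref{lem:one}, the band $|x_j|\le\alpha/4$ can only be crossed upwards, and is crossed in finite time. Thus there are a set $V\subset U_3$ and an integer $T$ such that, for all $t\ge T$,
\begin{equation}\label{eq:stuck}
\min_i\re h_i-\omega\ge\alpha,\qquad x_j\le-\alpha/4\ \ (j\in V),\qquad x_j\ge\alpha/4\ \ (j\notin V).
\end{equation}
It remains to show that $V$ is almost surely empty. The theorem then holds with $\chi_0=\alpha/4$.

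Fix $T$ and a nonempty $V$ with $\wt(V)\le C\rho^2$. Suppose that two solutions satisfy (\ref{eq:stuck}) and agree off $V$ at time $T$. Put
\[
\mu=\sup_{t\ge T}e^{-\alpha(t-T)/2}\|h(t)-h'(t)\|<\infty.
\]
For $j\in V$ and $u\ge t\ge T$, Lemma \ref{lem:one} gives $Y_j(u)\ge ce^{\alpha(u-t)}Y_j(t)$. Integrating (\ref{eq:dist}) over $[t,\infty)$ therefore gives
\[
|z_j(t)-z_j'(t)|\le C\int_t^\infty e^{-\alpha(u-t)}\|h-h'\|\,du\le C\mu e^{\alpha(t-T)/2}.
\]
So $F\le C\rho^2\mu e^{\alpha(t-T)/2}$. Since $B(T)=0$, Lemma \ref{lem:bulk} gives a bound of the same form for $B$. Hence $\mu\le C\rho^2\mu$, so $\mu=0$ and the two solutions coincide.

The states at time $T$ that lead to (\ref{eq:stuck}) thus form a closed set with at most one point for each choice of the coordinates off $V$. This set is null by Fubini's theorem. The flow is a diffeomorphism, so the corresponding initial phases also form a null set. There are only countably many pairs $(V,T)$.
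\end{IEEEproof}

\section{The identical natural frequency case}

In this section $w_1=\dots=w_N=w_0$, so that $\omega=0$.

\subsection{The threshold for synchronization}

\begin{theorem}\label{th:sync}
Let $\omega=0$, let Assumptions \ref{as:net} and \ref{as:rand} hold, and fix $\eps\in(0,1)$. If
\[
g\ge(1+\eps)K\sqrt{\ln(N/n)/n},
\]
then w.h.p. the network synchronizes, and $\|z(t)-1\|=O(e^{-gt})$ as $t\to\infty$. The implied constant depends on the trajectory.
\end{theorem}
\begin{IEEEproof}
By Theorem \ref{th:trap}, w.h.p. Lemma \ref{lem:bulk} applies from some time on, with $V=\emptyset$ and $z'\equiv1$. It gives $\dot B\le-gB$, and $\|z-1\|\le B$.
\end{IEEEproof}

The rate $g$ cannot be increased in general, because $-g$ is an eigenvalue of the linearization at $\xi=0$. Next we show that neither the order nor the constant of the threshold can be improved, even under the symmetric coupling assumed in \cite{wang}.

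\begin{theorem}\label{th:sharp}
Let $\omega=0$ and let Assumption \ref{as:rand} hold. For all large $N$ there is a symmetric matrix $P$ with positive entries, satisfying Assumption \ref{as:net} and depending only on $N$ and $n$, with the following property. If $\eps\in(0,1)$ is fixed and
\[
0\le g\le(1-\eps)K\sqrt{\ln(N/n)/n},
\]
then w.h.p. the network does not synchronize.
\end{theorem}
\begin{IEEEproof}
Take $K=1$ and $\kappa=\sqrt\gamma$. Form $\lfloor N/(5n)\rfloor-1$ disjoint rings, each made of five groups of $n$ nodes indexed by $k$ modulo $5$. Let $P_0$ have entries $(1-2\kappa)/n$ within a group and $\kappa/n$ between adjacent groups. The remaining nodes, at least $5n$ in number, average uniformly over themselves. Put
\[
P=(1-\gamma^2)P_0+\gamma^2\mathbf 1\mathbf 1^T/N.
\]
This matrix has the stated form. We show that w.h.p. some ring becomes twisted.

\emph{Step 1: a ring of five oscillators.} Consider
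\begin{equation}\label{eq:ring}
\dot\psi_k=\sin(\psi_{k-1}-\psi_k)+\sin(\psi_{k+1}-\psi_k),
\end{equation}
started from $\psi^\circ_0=\pi$, $\psi^\circ_{\pm1}=\pm3\eta$, $\psi^\circ_{\pm2}=\pm\eta$, where $0<\eta<\pi/5$. By symmetry, $\psi_0=\pi$ and $\psi_{-k}=-\psi_k$ for $k=1,2$ at all times. The gaps $\Delta_1=\pi-\psi_1$, $\Delta_2=\psi_1-\psi_2$, $\Delta_3=2\psi_2$ satisfy $2\Delta_1+2\Delta_2+\Delta_3=2\pi$ and
\[
\dot\Delta_1=\sin\Delta_2-\sin\Delta_1,\qquad\dot\Delta_3=2(\sin\Delta_2-\sin\Delta_3).
\]
They start in the triangle $0\le\Delta_3\le\Delta_2\le\Delta_1$. There $\Delta_2\le\Delta_1\le\pi-\Delta_2$, so $\sin\Delta_3\le\sin\Delta_2\le\sin\Delta_1$ and $\dot\Delta_3\ge0\ge\dot\Delta_1$. On the side $\Delta_1=\Delta_2$ we have $\dot\Delta_1-\dot\Delta_2=\sin\Delta_2-\sin\Delta_3\ge0$. On the side $\Delta_2=\Delta_3$ we have $\dot\Delta_2-\dot\Delta_3=\sin\Delta_1-\sin\Delta_2\ge0$. So the triangle is invariant, and by monotonicity the gaps converge to an equilibrium with $\Delta_3>0$. The only such equilibrium in the triangle has all gaps equal to $2\pi/5$.

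This twisted state is exponentially stable modulo rotation, since $\cos(2\pi/5)>0$. By continuous dependence and the robustness of exponential stability \cite[Ch.~9]{khalil}, there is $\delta_0=\delta_0(\eta)>0$ with the following property. If the initial phases are changed by at most $\delta_0$, and any forcing bounded by $\delta_0$ is added to (\ref{eq:ring}), then all five gaps eventually stay within $1/10$ of $2\pi/5$.

\emph{Step 2: an exceptional ring.} Put $u_0=-\eta$, $u_k=e^{\ii\psi_k^\circ}$ for $k\ne0$, and $\hat g=\max\{g,\eta\gamma\}$. For small enough $\eta=\eta(\eps)$,
\[
\gamma^{-2}\sum_k|\hat gu_k-g|^2\le\max\big\{(1-\eps)^2\big((1+\eta)^2+20\eta^2\big),\,20\eta^2\big\}\le1-\eps.
\]
For a given ring, let $b_k$ be $g$ plus the mean of $\zeta_j$ over group $k$. Consider the event
\begin{equation}\label{eq:rare}
|b_k-\hat gu_k|<\delta\gamma\quad\text{for all }k.
\end{equation}
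Choose the constant $\delta>0$ so small that (\ref{eq:rare}) implies $\frac12\eta^2\gamma\le|b_k|\le2\gamma$ and $|\arg b_k-\psi_k^\circ|\le\delta_0/2$.

By passing to subsequences we may assume that $g/\gamma$ converges. The moderate deviation principle \cite[Thm.~3.7.1]{dembo} applies to the $\zeta_j$, which are bounded planar vectors with covariance $I/2$, because $\gamma\to0$ and $n\gamma^2\to\infty$. It states that $(b_k-g)/\gamma$ falls in a fixed open set containing a point $v$ with probability at least $\exp(-(|v|^2+o(1))n\gamma^2)$. Hence (\ref{eq:rare}) has probability at least $(N/n)^{-1+\eps-o(1)}$. The rings have independent initial phases and their number is of order $N/n$. So w.h.p. one of them satisfies (\ref{eq:rare}).

By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, the empirical distribution function of the initial phases in a group is within $\gamma$ of the uniform one, except with probability $2e^{-2n\gamma^2}=2(n/N)^2$. W.h.p. this holds for all groups. From now on we assume both events and study the exceptional ring.

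\emph{Step 3: the ring twists.} All nodes of group $k$ feel the same field $h_k$, so they move by one M\"obius map $M_k$. Let $W_k=M_k(0)$, which solves (\ref{eq:ric}) with the field $h_k$. On the circle, the function $M_k(\zeta)-W_k-\zeta$ has mean zero. Its derivative with respect to the angle is $\ii(Xz-\zeta)$, where $z=M_k(\zeta)$ and $X$ is the expansion factor. So its total variation is at most $C\min\{1,\int_0^t|h_k|\}$. By integration by parts, its mean $R_k$ over the group satisfies
\[
|R_k|\le C\gamma\min\Big\{1,\int_0^t|h_k|\,du\Big\}.
\]
The mean of $z_j$ over the group is $W_k+b_k-g+R_k$. With $Q_k=W_k+b_k$ we obtain
\begin{equation}\label{eq:hk}
h_k=Q_k+\kappa(Q_{k-1}-2Q_k+Q_{k+1})+O\big(\gamma^2+\max_l|R_l|\big).
\end{equation}

Let $\tilde m=\gamma e^{t/2}$ and consider first the times with $\tilde m\le\gamma^{1/4}$. As long as all $|Q_k|\le3\tilde m$ and $|h_k|\le4\tilde m$, we have $h_k=Q_k+O(\kappa\tilde m)$. Since $\tilde m^2\le\kappa$, also $\dot Q_k=\frac12Q_k+O(\kappa\tilde m)$. Thus
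\[
Q_k=b_ke^{t/2}+O(\kappa t\tilde m)=b_ke^{t/2}+o(\tilde m),
\]
and by continuity the assumed bounds persist. When $\tilde m=\gamma^{1/4}$, we have $|W_k|\ge c\gamma^{1/4}$ and $\psi_k:=\arg W_k=\arg b_k+o(1)$.

For later times, use $Q_k=W_k+O(\gamma)$ and $R_k=O(\gamma)$ in (\ref{eq:hk}). In polar form, (\ref{eq:ric}) reads
\begin{align*}
\frac d{dt}|W_k|&=\tfrac12(1-|W_k|^2)\big(|W_k|+O(\kappa)\big),\\
\dot\psi_k&=\frac{1+|W_k|^2}{2|W_k|}\Big(\kappa\sum_{l=k\pm1}|W_l|\sin(\psi_l-\psi_k)+O(\gamma)\Big).
\end{align*}
Since $\kappa=o(\gamma^{1/4})$, the moduli increase, and they exceed $1-\gamma$ after a further time $O(\ln(1/\gamma))$. Meanwhile $\dot\psi_k=O(\gamma^{1/4})$, so the arguments change by $o(1)$. From then on, in the time variable $\kappa t$, the arguments obey (\ref{eq:ring}) with a forcing of size $O(\gamma/\kappa)=o(1)$. By Step 1 their gaps eventually stay near $2\pi/5$. The group means of $z_j$ are $W_k+O(\gamma)$, so the network does not synchronize.
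\end{IEEEproof}

\begin{remark}\label{rem:twisted}
Theorem \ref{th:sync} holds in a range where twisted states remain stable. Take $P=P_0$ with $\kappa=1/4$, and start group $k$ of one ring close to the phase $2\pi k/5$. Phase differences within each group contract. If $g/K$ is below an absolute constant, the pacemaker is a small forcing of (\ref{eq:ring}), and the ring stays twisted. An open set of initial phases therefore fails to synchronize for every such $g$. So Theorem \ref{th:sync} cannot be obtained by excluding spurious stable states, which is the approach of \cite{ling,lepsveridze,critical,abdalla,mcrae}.
\end{remark}

\begin{remark}
On an $n$-regular graph with links of strength $a_0$, the condition of Theorem \ref{th:sync} reads $g\ge(1+\eps)a_0\sqrt{n\ln(N/n)}$. The pacemaker has to dominate the fluctuation of the initial coupling force, which is much smaller than its maximal value $a_0n$. Theorem \ref{th:sharp} is a worst-case statement over Assumption \ref{as:net}, and particular graphs may need less.
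\end{remark}

\subsection{The time to synchronization}

Let $r=|\frac1N\sum_iz_i|$ be the modulus of the order parameter, and let $T(r_0)$ be the first time at which $r\ge r_0$. The simulations in \cite{wang} use this criterion with $r_0=0.99$.

\begin{theorem}\label{th:time}
Under the hypotheses of Theorem \ref{th:sync}, for every fixed $r_0\in(0,1)$,
\begin{equation}\label{eq:time}
(K+g)\left(T(r_0)-\int_0^{r_0}\frac{2\,dv}{(g+Kv)(1-v^2)}\right)\to0
\end{equation}
in probability. If in addition $g/K\to0$, then
\[
KT(r_0)-2\ln\frac Kg\to\ln\frac{r_0^2}{1-r_0^2}
\]
in probability.
\end{theorem}
\begin{IEEEproof}
Let $\max\{K,g\}=1$, and allow constants to depend on $r_0$. The vector $b'=g\mathbf 1$ is admissible. Its reduced solution is $W'=v(t)\mathbf 1$, where
\begin{equation}\label{eq:scalar}
\dot v=\tfrac12(g+Kv)(1-v^2),\qquad v(0)=0.
\end{equation}
The integral in (\ref{eq:time}) is the time at which $v=r_0$, and it is at most $t_*+C$. The function $v$ is increasing, with $\dot v\ge c$ near the level $r_0$. So it suffices to prove that $\frac1N\sum_iz_i-v\to0$ in probability, uniformly on $[0,t_*+C+1]$.

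By (\ref{eq:track}), Lemma \ref{lem:rand} and the law of large numbers for $\frac1N\sum_i\zeta_i$, the difference $\frac1N\sum_i(z_i-W_i)$ tends to zero in this sense. Put
\[
y(t)=\max_i\mathbb E\Big[\mathbf 1_{\mathcal G}\sup_{u\le t}|W_i(u)-v(u)|\Big].
\]
Since $\mathbb E|b_i-g|\le n^{-1/2}$, integrating (\ref{eq:lip}) and taking expectations gives
\[
y(t)\le\int_0^t(\tfrac12+C\bar q)(n^{-1/2}+y)\,du.
\]
Hence $y\le\Gamma e^{t/2}n^{-1/2}\le C/(g\sqrt n)$ on the interval considered. This tends to zero because $g\sqrt n\ge\sqrt{\ln(N/n)}$, and (\ref{eq:time}) follows. For the last statement, take $K=1$ and split the integrand as $\frac2{g+v}+\frac{2v^2}{(g+v)(1-v^2)}$.
\end{IEEEproof}

\begin{remark}
Equation (\ref{eq:scalar}) is the forced all-to-all equation of \cite{ott,childs} with no frequency spread. Theorem \ref{th:time} shows that it gives $T(r_0)$ on every topology in our class, right down to the threshold. The theorem concerns the order parameter and does not bound the arrival time of the last node.
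\end{remark}

\begin{remark}
For these networks, Theorems \ref{th:sharp} and \ref{th:time} separate the two effects of local coupling reported in \cite{wang}. Fix $g$ and increase $K$. Up to $K=g/((1+\eps)\gamma)$, the asymptotic time in (\ref{eq:time}) decreases on every topology, from order $1/g$ to order $\gamma\ln(1/\gamma)/g$. From $K=g/((1-\eps)\gamma)$ on, there is a topology on which synchronization fails w.h.p.
\end{remark}

\section{The non-identical natural frequency case}

With non-identical frequencies, $\xi=0$ is no longer an equilibrium. The same pacemaker strength still gives phase locking.

\begin{theorem}\label{th:lock}
Let Assumptions \ref{as:net} and \ref{as:rand} hold, fix $\eps\in(0,1)$, and suppose that
\[
g\ge(1+\eps)K\sqrt{\ln(N/n)/n},\qquad \omega\le(1-\eps)g.
\]
Then w.h.p. $\xi(t)$ converges to an equilibrium $\xi^*$, with asymptotic exponential rate at least $g-\omega$. It is the only equilibrium in $(-\frac\pi2,\frac\pi2)^N$, and $\|\xi^*\|\le\arcsin(\omega/g)$.
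\end{theorem}
\begin{IEEEproof}
By Theorem \ref{th:trap}, w.h.p. there is a time $T$ after which all $x_i\ge\chi_0$. Apply Lemma \ref{lem:bulk} with $V=\emptyset$ to $z(t)$ and $z'(t)=z(t+u)$, where $u\ge0$. For $t\ge T$ this gives
\[
\|z(t+u)-z(t)\|\le(2/\chi_0)e^{-(g-\omega)(t-T)}.
\]
So $z$ converges at the stated rate, and its limit is an equilibrium in the open right half-circle. The same lemma, applied to two such equilibria, gives uniqueness. At an index where $\xi_i^*$ is largest, all coupling terms in (\ref{eq:model}) are nonpositive, so $g\sin\xi_i^*\le\omega$. The smallest entry is treated in the same way.
\end{IEEEproof}

\begin{remark}
The bound on the detuning is also sharp up to $\eps$. If $P$ is symmetric and all $\omega_i$ equal a number larger than $g$, then summing (\ref{eq:model}) over $i$ shows that there is no equilibrium.
\end{remark}

\section{Conclusions}

We have studied Kuramoto networks started from uniformly random phases, with a common pacemaker strength $g$, equal total coupling $K$ at each node, and links of strength at most $K/n$, where $\ln N\ll n\ll N$. For identical frequencies, the worst-case threshold for synchronization with high probability is $g\sim K\sqrt{\ln(N/n)/n}$. Above it, the time for the order parameter to reach a given level is asymptotically independent of the topology, and its asymptotic value decreases with both $g$ and $K$. The same strength gives phase locking with high probability for detunings up to $(1-\eps)g$. The results are asymptotic, and we have not tried to optimize their error terms. Networks with unequal total couplings, and pacemakers that reach only some of the nodes, are not covered.

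\begin{thebibliography}{99}
\bibitem{kuramoto} Y. Kuramoto, ``Self-entrainment of a population of coupled non-linear oscillators,'' \emph{Lecture Notes in Physics}, vol. 39, pp. 420--422, 1975.
\bibitem{lin} Z. Lin, B. Francis, and M. Maggiore, ``State agreement for continuous-time coupled nonlinear systems,'' \emph{SIAM J. Control Optim.}, vol. 46, pp. 288--307, 2007.
\bibitem{ling} S. Ling, R. Xu, and A. S. Bandeira, ``On the landscape of synchronization networks: A perspective from nonconvex optimization,'' arXiv:1809.11083.
\bibitem{lepsveridze} S. Lepsveridze and S. Zhang, ``Graphs with connectivity $3/4-\varepsilon$ are globally synchronizing,'' arXiv:2608.20010.
\bibitem{critical} ``The critical connectivity of Kuramoto networks is 0.6929077\ldots,'' arXiv:2612.25900.
\bibitem{abdalla} P. Abdalla, A. S. Bandeira, M. Kassabov, V. Souza, S. H. Strogatz, and A. Townsend, ``Expander graphs are globally synchronizing,'' arXiv:2210.12788.
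\bibitem{mcrae} A. D. McRae, ``Benign landscapes for synchronization on spheres via normalized Laplacian matrices,'' arXiv:2503.18801.
\bibitem{wiley} D. A. Wiley, S. H. Strogatz, and M. Girvan, ``The size of the sync basin,'' \emph{Chaos}, vol. 16, 015103, 2006.
\bibitem{sakaguchi} H. Sakaguchi, ``Cooperative phenomena in coupled oscillator systems under external fields,'' \emph{Prog. Theor. Phys.}, vol. 79, pp. 39--46, 1988.
\bibitem{childs} L. M. Childs and S. H. Strogatz, ``Stability diagram for the forced Kuramoto model,'' \emph{Chaos}, vol. 18, 043128, 2008.
\bibitem{kori} H. Kori and A. S. Mikhailov, ``Entrainment of randomly coupled oscillator networks by a pacemaker,'' \emph{Phys. Rev. Lett.}, vol. 93, 254101, 2004.
\bibitem{wang} Y. Wang and F. J. Doyle III, ``Exponential synchronization rate of Kuramoto oscillators in the presence of a pacemaker,'' \emph{IEEE Trans. Autom. Control}, vol. 58, pp. 989--994, 2013; arXiv:1209.0811.
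\bibitem{chiba} H. Chiba and G. S. Medvedev, ``The mean field analysis for the Kuramoto model on graphs I,'' arXiv:1612.06493.
\bibitem{medvedev} G. S. Medvedev, ``The continuum limit of the Kuramoto model on sparse random graphs,'' arXiv:1802.03787.
\bibitem{coppini} F. Coppini, ``Long time dynamics for interacting oscillators on graphs,'' arXiv:1908.01520.
\bibitem{morris} R. Morris, ``Zero-temperature Glauber dynamics on $\mathbb Z^d$,'' \emph{Probab. Theory Related Fields}, vol. 149, pp. 417--434, 2011.
\bibitem{watanabe} S. Watanabe and S. H. Strogatz, ``Constants of motion for superconducting Josephson arrays,'' \emph{Physica D}, vol. 74, pp. 197--253, 1994.
\bibitem{marvel} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, ``Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action,'' \emph{Chaos}, vol. 19, 043104, 2009.
\bibitem{ott} E. Ott and T. M. Antonsen, ``Low dimensional behavior of large systems of globally coupled oscillators,'' \emph{Chaos}, vol. 18, 037113, 2008.
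\bibitem{feldman} V. Feldman and J. Vondr\'ak, ``High probability generalization bounds for uniformly stable algorithms with nearly optimal rate,'' in \emph{Proc. COLT}, 2019.
\bibitem{bousquet} O. Bousquet, Y. Klochkov, and N. Zhivotovskiy, ``Sharper bounds for uniformly stable algorithms,'' in \emph{Proc. COLT}, 2020.
\bibitem{grenier} E. Grenier, ``On the nonlinear instability of Euler and Prandtl equations,'' \emph{Comm. Pure Appl. Math.}, vol. 53, pp. 1067--1091, 2000.
\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{dembo} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{massart} P. Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol. 18, pp. 1269--1283, 1990.
\end{thebibliography}

\end{document}
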